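# Unavoidable fractional local minimizers in concave reformulations of zero-one programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact concave reformulations of a zero-one linear program in $n$ variables that use no extra variables, agree with the objective at all binary points, and are sums of concave terms in at most $k$ variables each. We prove that every feasible program has such a reformulation with fewer than $2^{n-k+1}$ fractional local minimizers. We also prove that, for large $n$ and $k\le n/13$, there is a program for which every such reformulation has at least $2^{n-k-4}$ of them.

**Keywords** Zero-one programming, Concave functions, Local minimizers, Lower bounds

## 1 Introduction

A zero-one linear program can be turned into a continuous problem by dropping the integrality constraints and replacing the objective with a suitable concave function. The idea goes back to Raghavachari [16], and many penalty terms have been studied since (see e.g. [9], [12], [17]). De Santis and Rinaldi [4] apply a separate concave transformation $g_i$ to each variable. They fit the $g_i$ to the costs and to the extreme points of the feasible set, and prove that the global minimizers are preserved.

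A descent method, however, may stop at a local minimizer that is *fractional*, that is, not binary. The stalling of the feasibility pump [7], which is a Frank–Wolfe method for a concave merit function [3], is a closely related phenomenon (see [5] for examples). When the feasible set is a box, suitable separable terms make all local minimizers binary [1], [19]. On the other hand, a given concave function can have exponentially many local minimizers on a polytope (see e.g. [10]), and exact counts are known for some particular continuous encodings [14]. These negative results fix the function in advance. They do not say whether one can do better by fitting the function to the instance, as in [4], or by coupling several variables. We know of no earlier bound that covers all such choices.

In this paper, we study the number $N(n,k)$ of fractional local minimizers that cannot be avoided, in the worst case, when each concave term may involve $k$ of the $n$ variables. As in [4], reformulations are concave on the unit cube and agree with the objective at all binary points. Our main result is

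$$N(n,k)=\Theta(2^{n-k})\qquad\text{for } 1\le k\le n/13 \text{ and large } n,$$

with absolute constants. The lower bound holds even if the reformulation is chosen with full knowledge of the instance and of its solution. We also obtain the following results.

- For separable reformulations, which include those of [4], we have $2^{n-1}-1\le N(n,1)\le 2^n-1$ for all $n\ge2$.
- If only the sum of the terms is required to be concave, the main lower bound loses at most a factor $k$.
- The number $N(n,k)$ is exponential in $n$ for $k\le\alpha n$ with any fixed $\alpha<1/2$, and $N(n,n-1)=1$ for $n\ge3$.
- For $k=o(n)$, a program with $O(n)$ constraints can force $2^{n-o(n)}$ fractional local minimizers.

Our hard instances are feasibility problems with exactly one solution. We do not determine the order of $N(n,k)$ throughout the range $n/13<k<n-1$.

Section 2 gives the definitions and the upper bound. Section 3 contains general results on concave functions near a binary point. In Section 4, we use them to construct three families of hard instances.

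## 2 Reformulations with few fractional local minimizers

We write $[n]=\{1,\dots,n\}$. The vector of ones is $e$, the unit vectors are $e_i$, and $1_R$ is the incidence vector of $R\subseteq[n]$. Consider the problem

$$\min\ c^Tx\quad\text{s.t. } x\in P,\ \ x\in\{0,1\}^n, \tag{IP}$$

where $P\subseteq[0,1]^n$ is a polytope containing a binary point, together with the problem

$$\min\ f(x)\quad\text{s.t. } x\in P. \tag{CP}$$

**Definition 1** *A continuous concave function $f:[0,1]^n\to\mathbb R$ is a* reformulation *of (IP) if $f(x)=c^Tx$ for all $x\in\{0,1\}^n$, and (IP) and (CP) have the same global minimizers.*

**Definition 2** *A concave function on $[0,1]^n$ has* order $k$ *if it is a finite sum of concave functions, each depending on at most $k$ variables. It has* weak order $k$ *if it is a finite sum of arbitrary real functions, each depending on at most $k$ variables.*

The reformulations of [4] and [16] have order 1. A concave polynomial of degree $k$ has weak order $k$.

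For an instance of (IP), take the least number of fractional local minimizers of (CP) over all reformulations of order $k$. We let $N(n,k)$ be the maximum of this number over all instances in $n$ variables. We define $N_w(n,k)$ in the same way for weak order $k$, so that $N_w(n,k)\le N(n,k)$.

We need two standard facts.

**Proposition 1** *Let $f$ be concave on $P=\operatorname{conv}V$, where $V$ is finite.*

*(i) If $f$ is strictly concave, every local minimizer of $f$ on $P$ is a vertex.*

*(ii) Let $w\in P$ and $t\in(0,1]$. If $f(w+t(v-w))\ge f(w)$ for all $v\in V$, then $w$ is a local minimizer.*

Part (ii) holds because the convex hull of the points $w+t(v-w)$ is a neighbourhood of $w$ in $P$.

We can now prove the upper bound. It does not depend on the number of vertices of $P$.

**Theorem 1** *We have $N(n,1)\le 2^n-1$, and $N(n,k)\le 2^{n-k}-1$ for $2\le k\le n$.*

**Proof.** After replacing some variables $x_i$ by $1-x_i$, we may assume that $0\in P$. Split $[n]$ into two sets $I$ and $J$, with $J=\emptyset$ if $k=1$ and $|J|=k$ otherwise. Let $\varphi(t)=t(1-t)$. Choose $K>1$ such that $K\varphi(v_i)>1$ for every fractional coordinate $v_i$ of every vertex $v$ of $P$.

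Choose a vector $\theta>0$ with $e^T\theta\le1$ such that, for any two vertices $v,w$ and for $S\in\{I,J\}$,

$$v_S\ne w_S\ \Longrightarrow\ \theta_S^Tv_S\ne\theta_S^Tw_S.$$

This excludes only finitely many hyperplanes. Define

$$p_1(x)=\sum_{i\in I}\theta_i\min\{x_i,K\varphi(x_i)\},\qquad p_2(x)=\sum_{i\in I}\sum_{j\in J}\theta_j\min\{x_j,K\varphi(x_i)\},$$

$$p_3(x)=\min\Big\{\theta_J^Tx_J,\ K\sum_{j\in J}\varphi(x_j)\Big\},$$

and, for $M>0$,

$$f(x)=c^Tx+\sum_{i=1}^n\varphi(x_i)+M^3p_1(x)+M^2p_2(x)+Mp_3(x).$$

The function $f$ is strictly concave, has order $k$, and equals $c^Tx$ at binary points. By Proposition 1, its local minimizers are vertices. The functions $p_1,p_2,p_3$ are nonnegative, and at each fractional vertex $p_1$ or $p_3$ is positive. Hence $f$ is a reformulation for all large $M$.

Give each vertex $v$ the *class* $T(v)=\{i\in I:v_i=1\}$ and the *key* $(\theta_I^Tv_I,\theta_J^Tv_J)$. Distinct vertices have distinct keys. Suppose that $w$ is a fractional vertex and that a vertex $v$ of the same class has a lexicographically smaller key. Put $d=v-w$. There are three cases.

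1. **$v_I\ne w_I$.** For $i\in I\setminus T(w)$, the inequality $x_i\le K\varphi(x_i)$ holds at $v$ and at $w$, hence on the segment $[w,v]$. For $i\in T(w)$, the coordinate $x_i$ is constant on this segment. Therefore $p_1'(w;d)=\theta_I^Td_I<0$.

2. **$v_I=w_I$, and $w_I$ has $s\ge1$ fractional coordinates.** On $[w,v]$ the function $p_1$ is constant and $p_2(x)=s\,\theta_J^Tx_J$. Therefore $p_2'(w;d)<0$.

3. **$v_I=w_I$, and $w_I$ is binary.** Then $p_1=p_2=0$ on $[w,v]$. Since $w_J$ has a fractional coordinate, $p_3(x)=\theta_J^Tx_J$ near $w$. Therefore $p_3'(w;d)<0$.

All the directional derivatives involved are finite, so $f'(w;d)<0$ for large $M$. One value of $M$ serves for all the finitely many pairs $(w,v)$.

Thus a fractional local minimizer must have the smallest key in its class. There are at most $2^{|I|}$ classes, and in the class $\emptyset$ the smallest key belongs to the binary vertex $0$. This leaves at most $2^{|I|}-1$ fractional local minimizers. □

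## 3 Concave functions near a binary point

From now on $c=0$. Throughout this section we make the following assumption.

**Assumption 1** *The function $f$ is concave on $[0,1]^n$, vanishes on $\{0,1\}^n$, and has weak order $k$, where $1\le k<n$.*

By concavity, $f\ge0$ on the cube. For a binary point $u$, we denote by $|x-u|$ the vector with entries $|x_i-u_i|$. The map $x\mapsto|x-u|$ is an affine symmetry of the cube. Given $\epsilon\in(0,1/2)$ and $R\subseteq[n]$, let $u^R$ be the point of the cube with

$$|u^R-u|=\epsilon 1_R.$$

The first lemma says that $f$ is almost nondecreasing as one moves away from $u$.

**Lemma 1** *Let $x,x'\in[0,1]^n$ and $\delta\in(0,1)$. If $(1-\delta)|x-u|\le|x'-u|\le\delta e$, then $f(x')\ge(1-\delta)f(x)$.*

**Proof.** We may take $u=0$. The point $z=(x'-(1-\delta)x)/\delta$ lies in the cube. Hence $f(x')\ge(1-\delta)f(x)+\delta f(z)\ge(1-\delta)f(x)$. □

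The second lemma is a quantitative form of the classical fact that the OR of $k+1$ bits is not a polynomial of degree $k$ (see e.g. [15]).

**Lemma 2** *If $|R|=k+1$, then*

$$(1-2^{-k})\,f(u^R)\ \ge\ (1-2\epsilon)\min_{i\in R}f(u^{\{i\}}).$$

**Proof.** Each term of $f$ is independent of some variable in $R$. Therefore

$$\sum_{S\subseteq R}(-1)^{|S|}f(u^S)=0.$$

Let $a$ be the minimum in the statement. By Lemma 1 with $\delta=\epsilon$, every nonempty $S\subseteq R$ satisfies

$$(1-\epsilon)a\le f(u^S)\le f(u^R)/(1-\epsilon).$$

The set $R$ has $2^k$ subsets of odd size and $2^k-1$ nonempty subsets of even size, and $f(u^\emptyset)=0$. Thus $2^k(1-\epsilon)a\le(2^k-1)f(u^R)/(1-\epsilon)$, which gives the claim. □

In the rest of this section, and in Theorems 2 and 3, we set

$$\epsilon=\frac{2^{-k}}{8k},\qquad \mu_m(u)=\min_{|R|=m}f(u^R).$$

Since $(1-2\epsilon)^{k+1}\ge1-2(k+1)\epsilon>1-2^{-k}$, Lemma 2 gives

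$$\mu_1(u)>0\ \Longrightarrow\ (1-2\epsilon)^k\mu_{k+1}(u)>\mu_1(u). \tag{1}$$

We now define the feasible sets. For a map $\xi:\{0,1\}^n\to\{0,1,\dots,k\}$ with $\xi(0)=0$, let

$$P_\xi=\operatorname{conv}\Big(\{0\}\cup\{u^R:\ \xi(u)\ge1,\ |R|=\xi(u)\}\Big). \tag{2}$$

If $\xi(u)\ge1$, the points $u^R$ with $|R|=\xi(u)$ form the *cluster* of $u$. Distinct clusters are disjoint. A binary point $u$ is *occupied* if $u=0$ or $\xi(u)\ge1$.

Binary points are extreme in the cube, so $0$ is the only binary point of $P_\xi$. A reformulation for $P_\xi$ is therefore positive on $P_\xi\setminus\{0\}$. We write $D(u,u')$ for the set of coordinates in which $u$ and $u'$ differ.

**Lemma 3** *Let $\xi(u)=m\ge1$, and let $R$ attain $\mu_m(u)$. Suppose that for every occupied $u'\ne u$ there is a set $T\subseteq R\cup D(u,u')$ with*

$$(1-2\epsilon)f(u^T)>\mu_m(u).$$

*Then $u^R$ is a local minimizer of $f$ on $P_\xi$.*

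**Proof.** Let $w=u^R$, let $v$ be one of the points generating $P_\xi$ in (2), and put $x=w+\epsilon(v-w)$. If $v$ is in the cluster of $u$, then $f(v)\ge f(w)$, and so $f(x)\ge f(w)$.

Otherwise $\|v-u'\|_\infty\le\epsilon$ for some occupied $u'\ne u$, so $|v_i-u_i|\ge1-\epsilon$ for all $i\in D(u,u')$. Since $|x-u|=(1-\epsilon)\epsilon1_R+\epsilon|v-u|$, we obtain

$$(1-\epsilon)\epsilon1_T\le|x-u|\le2\epsilon e.$$

Lemma 1 with $\delta=2\epsilon$ gives $f(x)\ge(1-2\epsilon)f(u^T)>f(w)$. The result follows from Proposition 1(ii). □

The next result is the source of the factor $2^k$. For a suitable value of $\xi(u)$, descent out of the cluster of $u$ requires another occupied point in one particular subcube of dimension at most $k$.

**Proposition 2** *Let $r=1$ in the case of order $k$, and $r=k$ in the case of weak order $k$. To each such $f$ and each binary point $u$ one can assign a label $(m,F)$, with $1\le m\le r$, $F\subseteq[n]$ and $|F|\le k$, so that the following hold.*

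*(i) The label is determined by the signs (positive, negative or zero) of the numbers*

$$f(u^R)-f(u^S),\qquad(1-2\epsilon)f(u^R)-f(u^S),\qquad R,S\subseteq[n]. \tag{3}$$

*(ii) Suppose that $f$ is a reformulation for $P_\xi$, that $\xi(u)=m$, and that every occupied $u'\ne u$ differs from $u$ in a coordinate outside $F$. Then the cluster of $u$ contains a local minimizer of $f$ on $P_\xi$.*

**Proof.** We write $\mu_m$ for $\mu_m(u)$ and break ties lexicographically. Property (i) will be clear from the construction.

If $\mu_1=0$, assign the label $(1,\emptyset)$. Then (ii) is vacuous, because a reformulation is positive on every cluster. Suppose now that $\mu_1>0$. There are two cases.

1. **Weak order $k$.** By (1), there is $m\le k$ with $(1-2\epsilon)\mu_{m+1}>\mu_m$. Take the least such $m$, and let $F$ attain $\mu_m$. If $l\in D(u,u')\setminus F$, the condition of Lemma 3 holds with $R=F$ and $T=F\cup\{l\}$.

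2. **Order $k$.** Let $\{i\}$ attain $\mu_1$. Put $m=1$ and
$$F=\{i\}\cup\{l\ne i:\ (1-2\epsilon)f(u^{\{i,l\}})\le\mu_1\}.$$
If $l\in D(u,u')\setminus F$, the condition of Lemma 3 holds with $R=\{i\}$ and $T=\{i,l\}$.

It remains to prove that $|F|\le k$ in the second case. By symmetry, take $u=0$. For a function $h$ and a point $z$ of the cube with $z_i=0$, let

$$\Gamma_z(h)=h(z+\epsilon e_i)-(1-\epsilon)h(z)-\epsilon h(z+e_i).$$

This expression is linear in $h$, and it is nonnegative if $h$ is concave. We have $\Gamma_0(f)=\mu_1$. For $l\in F\setminus\{i\}$, the inequalities $f\ge0$ and $f(\epsilon e_l)\ge\mu_1$ give

$$\Gamma_{\epsilon e_l}(f)\le\frac{\mu_1}{1-2\epsilon}-(1-\epsilon)\mu_1\le4\epsilon\mu_1.$$

Suppose that $F\setminus\{i\}$ contains a set $L$ of size $k$, and let $h$ be one of the concave terms of $f$. If $h$ is independent of $x_i$, then $\Gamma_0(h)=0$. Otherwise $h$ is independent of $x_l$ for some $l\in L$, and $\Gamma_0(h)=\Gamma_{\epsilon e_l}(h)$. In both cases

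$$\Gamma_0(h)\le\sum_{l\in L}\Gamma_{\epsilon e_l}(h).$$

Summing over the terms yields $\mu_1\le4k\epsilon\mu_1<\mu_1$, a contradiction. □

## 4 Examples of problems with many fractional local minimizers

We now apply the results of Section 3 to three families of feasible sets, always with $c=0$. We denote the binary entropy function by $H$, and put

$$\Delta=\sum_{j=0}^k\binom nj.$$

Recall that $\Delta\le2^{H(\alpha)n}$ whenever $k\le\alpha n$ and $\alpha\le1/2$ (see [13]).

### Problems defined by codes

**Theorem 2** *Let $1\le k<n$. Let $X\subseteq\{0,1\}^n$ contain $0$ and have minimum Hamming distance at least $k+1$. Put $\xi=1$ on $X\setminus\{0\}$ and $\xi=0$ elsewhere. Then every reformulation of weak order $k$ for $P_\xi$ has at least $|X|-1$ fractional local minimizers.*

**Proof.** Let $u\in X\setminus\{0\}$, so that $\mu_1(u)>0$. For any other $u'\in X$, choose $T\subseteq D(u,u')$ with $|T|=k+1$. By (1),

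$$(1-2\epsilon)f(u^T)\ge(1-2\epsilon)^k\mu_{k+1}(u)>\mu_1(u).$$

By Lemma 3, the cluster of $u$ contains a local minimizer. □

**Corollary 1** *The following bounds hold.*

*(i) $2^{n-1}-1\le N(n,1)\le2^n-1$ for $n\ge2$.*

*(ii) $N_w(n,k)\ge2^{(1-H(\alpha))n}-1$ for $1\le k\le\alpha n$ and $\alpha<1/2$.*

*(iii) $N_w(n,n-1)=N(n,n-1)=1$ for $n\ge3$.*

**Proof.** The upper bounds come from Theorem 1. For (i), let $X$ consist of the points with an even number of ones. For (ii), take a maximal code containing $0$; it has at least $2^n/\Delta$ points by the Gilbert bound [13]. For (iii), take $X=\{0,e\}$. □

In case (i), all vertex coordinates belong to $\{0,\frac1{16},\frac{15}{16},1\}$. The separation condition on extreme points in [4, Assumption 1] thus holds with a constant independent of $n$. Nevertheless, every admissible choice of the functions $g_i$ in [4] leaves at least $2^{n-1}-1$ fractional local minimizers.

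### Random problems

Codes cannot match Theorem 1 in general. Already for $k=2$, the Hamming bound gives $|X|\le2^n/(n+1)$. We therefore allow clusters to be close to each other, and show that no single function can exploit this for most of them.

We use two known results.

**Proposition 3** *(i) A family of $h$ linear forms on a real vector space of dimension at most $d$ has at most $\sum_{j\le d}2^j\binom hj\le(2h+1)^d$ sign vectors (see [2]).*

*(ii) Let $Z_1,\dots,Z_s$ be nonnegative functions of finitely many independent random variables, each of which enters at most $\Delta$ of the $Z_j$. Then $\mathbb E\prod_jZ_j\le\prod_j(\mathbb E Z_j^\Delta)^{1/\Delta}$ (Finner [6]).*

Our use of (ii) to obtain a tail bound follows [8].

**Theorem 3** *Let $1\le k<n/2$, and suppose that*

$$192\,nk\,6^k\Delta^2<2^n. \tag{4}$$

*Then*

$$N(n,k)\ge\frac{2^{n-k}}{16},\qquad N_w(n,k)\ge\frac{2^{n-k}}{16k}.$$

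**Proof.** We treat both cases together, with $r$ as in Proposition 2. Let $U$ be the set of binary points with more than $k$ ones, so that $|U|\ge2^{n-1}$. Each function $f$ of the relevant order that satisfies Assumption 1 determines a *labelling* $(m(u),F(u))_{u\in U}$.

We first count the labellings. The numbers (3), for all $u$, are at most $2\cdot8^n$ linear forms in the restriction of $f$ to the grid $\{0,\epsilon,1-\epsilon,1\}^n$. On this grid, $f$ is a linear combination of monomials that involve at most $k$ variables, each with exponent at most 3. There are at most $3^k\Delta$ such monomials. By Propositions 2(i) and 3(i), the number of labellings is at most

$$(4\cdot8^n+1)^{3^k\Delta}\le\exp(3n\,3^k\Delta). \tag{5}$$

Next we choose $\xi$ at random. Put $\xi=0$ outside $U$. Independently for each $u\in U$, let $\xi(u)$ take each of the values $1,\dots,r$ with probability $2^{-k-1}/r$, and the value $0$ otherwise.

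Fix a labelling. For $u\in U$, let $Y_u$ be the indicator of the event that $\xi(u)=m(u)$ and that $\xi(u')=0$ for every $u'\ne u$ agreeing with $u$ outside $F(u)$. There are fewer than $2^k$ such points $u'$, so $\mathbb EY_u\ge2^{-k-2}/r$. Hence $Y=\sum_uY_u$ satisfies

$$\mathbb EY\ge\nu:=2^{n-k-3}/r.$$

The variable $\xi(u')$ enters $Y_u$ only if $u$ and $u'$ are at Hamming distance at most $k$. Proposition 3(ii), with $Z_u=\exp(-Y_u/\Delta)$, and the inequality $1-\exp(-1)>5/8$ give

$$\mathbb E\exp(-Y/\Delta)\le\prod_{u\in U}\Big(1-\tfrac58\,\mathbb EY_u\Big)^{1/\Delta}\le\exp\Big(-\frac{5\nu}{8\Delta}\Big).$$

By Markov's inequality,

$$\Pr[Y\le\nu/2]\le\exp\Big(-\frac{\nu}{8\Delta}\Big). \tag{6}$$

By (4), the product of the bounds (5) and (6) is less than 1. So there is a single map $\xi$ for which $Y>\nu/2$ holds for every labelling.

Finally, let $f$ be any reformulation of the relevant order for this $P_\xi$, and consider its labelling. Suppose that $Y_u=1$. Every other point with a cluster differs from $u$ outside $F(u)$. So does the origin, because $u$ has more than $k$ ones. By Proposition 2(ii), the cluster of $u$ contains a local minimizer. Thus $f$ has more than $\nu/2=2^{n-k}/(16r)$ fractional local minimizers. □

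Combining Theorems 1 and 3 gives our main result.

**Corollary 2** *There is $n_0$ such that, for all $n\ge n_0$ and $1\le k\le n/13$,*

$$2^{n-k-4}\le N(n,k)<2^{n-k+1},\qquad \frac{2^{n-k-4}}{k}\le N_w(n,k)<2^{n-k+1}.$$

**Proof.** We have $H(1/13)<0.392$ and $(\log_26)/13<0.199$. Hence $6^k\Delta^2\le2^{0.983n}$, and (4) holds for large $n$. □

### Problems with few constraints

The sets $P_\xi$ are given by exponentially many points. We now show that $O(n)$ inequalities are enough, at the price of a weaker bound. The construction relies on the following lemma. Its proof uses the unique-neighbour property of expanders [18], in the way it is used for the recovery of nonnegative sparse vectors [11].

**Lemma 4** *Let $1\le k<n/2$ and $q=\lceil\log_2(3n/k)\rceil$. There are $q$ partitions of $[n]$, each into $32k$ possibly empty cells, whose cell-element incidence matrix $B$ has the following property. If $\epsilon>0$, $0\le Bd\le\epsilon e$, and $d_i\le\epsilon$ for all but at most $k$ indices $i$, then*

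$$\epsilon+\|d\|_1\le4^kn^2\epsilon.$$

**Proof.** In each partition, place each index in a cell chosen independently and uniformly. Let $|S|=s$ with $1\le s\le2k$. If $S$ meets at most $qs/2$ cells in total, then at least half of its $qs$ placements fall in a cell that $S$ already meets. This has probability at most

$$2^{qs}\Big(\frac{s}{32k}\Big)^{qs/2}=\Big(\frac s{8k}\Big)^{qs/2}.$$

There are at most $(3n/s)^s$ sets of size $s$, and

$$\frac{3n}{s}\Big(\frac{s}{8k}\Big)^{q/2}\le\frac{3n}{2k}\,2^{-q}\le\frac12.$$

Since $\sum_{s=1}^{2k}2^{-s}<1$, we can fix partitions such that every nonempty $S$ with $|S|\le2k$ meets more than $q|S|/2$ cells. In particular, some cell contains exactly one element of $S$.

Let $I=\{i:d_i>\epsilon\}$, and let $Z$ be the set of indices all of whose cells meet $I$. Then $Z$ meets at most $qk$ cells, so $|Z|<2k$. An index $j\notin Z$ lies in a cell in which all entries of $d$ are at most $\epsilon$ and have a nonnegative sum. Hence $|d_j|\le n\epsilon$, and

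$$\sigma(Z):=\epsilon+\sum_{j\notin Z}|d_j|\le(n^2+1)\epsilon.$$

If $Z\ne\emptyset$, some cell contains exactly one element $j$ of $Z$, and this cell gives $|d_j|\le\sigma(Z)$. Removing $j$ from $Z$ therefore at most doubles $\sigma$. After at most $2k-1$ removals we obtain $\sigma(\emptyset)\le2^{2k-1}(n^2+1)\epsilon\le4^kn^2\epsilon$. □

**Theorem 4** *Let $1\le k<n/2$. There is a polytope $P\subseteq[0,1]^n$ with exactly one binary point, defined by $O(n)$ inequalities with coefficients of $O(k+\log n)$ bits, such that for $c=0$ every reformulation of weak order $k$ has at least*

$$2^{\,n-O(k\log^2(n/k))}$$

*fractional local minimizers.*

**Proof.** Take $B$ and $q$ from Lemma 4, and now set

$$\delta=2^{-k-1},\qquad\epsilon=\frac{\delta}{2\cdot4^kn^2}.$$

At least $2^{n-1}$ binary points $u$ have more than $k$ zeros, and $Bu$ takes at most $\binom{n+32k}{32k}^q$ values. Hence some set $X$ of these points has a common value $Bu=b$ and satisfies

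$$|X|\ge2^{n-1}\binom{n+32k}{32k}^{-q}=2^{\,n-O(k\log^2(n/k))}.$$

The vector $b$ determines the number $\beta=e^Tu$. Define

$$Q=\{y\in[0,1]^n:\ e^Ty=\beta+\epsilon,\ \ b\le By\le b+\epsilon e\},\qquad P=\operatorname{conv}(Q\cup\{e\}).$$

The set $Q$ has no binary point, so $e$ is the only binary point of $P$. With $t=(e^Tx-\beta-\epsilon)/(n-\beta-\epsilon)$, the polytope $P$ is described by

$$t\ge0,\qquad te\le x\le e,\qquad(1-t)b\le B(x-te)\le(1-t)(b+\epsilon e).$$

These are $2n+1+64kq=O(n)$ linear inequalities of the stated size.

Fix $u\in X$ and a reformulation $f$ of weak order $k$. Whenever $u_i=0$, the point $u+\epsilon e_i$ lies in $Q$, and so $f(u+\epsilon e_i)>0$.

We first prove that every $x\in P$ with $\|x-u\|_\infty=\delta$ has at least $k+1$ coordinates with $x_i-u_i\ge\epsilon$. Suppose not, and write $x=(1-t)y+te$ with $y\in Q$. Since $u$ has more than $k$ zeros, some coordinate satisfies $t\le x_i<\epsilon$. Thus $0\le x-y\le\epsilon e$, and Lemma 4 applies to $d=y-u$. It gives

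$$\|x-u\|_\infty\le\epsilon+\|d\|_1\le\delta/2,$$

a contradiction.

For such a point $x$, choose a set $R$ of $k+1$ coordinates with $x_i-u_i\ge\epsilon$. Then $u_i=0$ on $R$. Lemmas 1 and 2, together with $\delta+2\epsilon<2^{-k}$, give

$$f(x)\ge(1-\delta)f(u^R)\ge\frac{(1-\delta)(1-2\epsilon)}{1-2^{-k}}\,\min_{i\in R}f(u+\epsilon e_i)>\min_{i\in R}f(u+\epsilon e_i).$$

Hence the minimum of $f$ on the compact set $\{x\in P:\|x-u\|_\infty\le\delta\}$ is attained at a point with $\|x-u\|_\infty<\delta$. This point is a local minimizer of $f$ on $P$, and it is fractional because it differs from $e$. Since $\delta\le1/4$, distinct points $u\in X$ give distinct local minimizers. □
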